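# Undecidability of probabilistic independence implication with four conditioning variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sets of independence statements can be organised in a lattice by their separating sets, and this organisation is known to speed up semi-graphoid closure computation. In this paper, we ask whether the full probabilistic closure becomes computable when the statements occupy only a small, fixed part of the lattice. We show that it does not. The implication problem is undecidable even if every statement is either unconditional or conditioned on a single variable from a fixed set of four. The number of other variables is unrestricted, and value sets are not fixed in advance. The result holds for every class of distributions that includes the strictly positive finite ones, and the counterexamples constructed are binary in all variables but the four. For finite distributions, it follows that these statements have no sound and complete effective calculus, and that the numbers of values needed by the four variables have no computable bound.

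*Keywords:* Independence relations; Implication problem; Separating sets; Closure computation; Undecidability

## 1. Introduction

A basic task in reasoning with probabilistic models is to find the independences that follow from a given set of independence statements. The usual tool for this task is the system of semi-graphoid rules [11]. Studený [15] showed how to compute a concise basis for the closure of a starting set under these rules, and Baioletti et al. [2] refined his algorithm. The rules are sound but incomplete [14], so this closure only approximates the set of all probabilistic consequences.

Van der Gaag, Baioletti and Bolt [17] proposed to store independence statements in the lattice of their separating sets. They showed that a derivation step involves only a limited part of this lattice, and used this locality to speed up closure computation. They also tracked the number of occupied lattice elements and their height during a computation. Their work raises the question whether a starting set that occupies few and low elements is inherently simple, to the extent that all of its probabilistic consequences can be computed.

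The answer is known at two extremes. For statements that share a single separating set, implication has a complete axiomatisation and an efficient algorithm [3,4]. For unrestricted statements, it was proved undecidable by Li [8], building on ideas of Herrmann [6], and independently by Kühne and Yashfe [7]. Li [9] later showed that the independences of two Bayesian network structures suffice. In these reductions, the number of variables that occur in separating sets grows with the instance. They thus leave open that implication is decidable within every *fixed* finite part of the lattice.

In this paper, we show that implication is undecidable already within five lattice elements: the empty set and four singletons. The number of variables that are never conditioned on is unrestricted, as are the value sets of the variables. Some freedom of the latter kind is necessary, since the problem is decidable when all value sets are given and finite [10]. The result holds for any class of distributions that includes the strictly positive finite ones. To our knowledge, it is the first undecidability result for independence implication with a bounded number of conditioning variables.

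Like the earlier proofs, ours reduces from a word problem. We represent a generator, however, by a *set of variables that are never conditioned on*. Such a set defines an operator between the function spaces of two conditioning variables, and splitting a set in two ways yields an equation between products of operators. Two obstacles arise. First, an independence statement also constrains all subsets of its arguments, so the sets must be chosen with care. Secondly, the equations preserve the lengths of words, whereas a computation needs unbounded space. We obtain this space from the powers of a self-adjoint operator.

Section 2 introduces our notation and states the main theorem. Section 3 encodes Turing machines as rewriting systems over four points, and Section 4 translates these systems into independence statements. Section 5 derives consequences for closure computation, and Section 6 concludes.

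## 2. Preliminaries

We consider a finite set $V$ of random variables. A *triplet* $\langle A,B\mid C\rangle$ consists of pairwise disjoint subsets of $V$ with $A,B\neq\varnothing$. It states that $A$ and $B$ are independent given the *separating set* $C$. Within triplets, unions are written by juxtaposition. If the triplet holds, then

$$\mathbb E[f\mid A,C]=\mathbb E[f\mid C] \tag{1}$$

for every square-integrable function $f$ of $B$. A joint distribution is *finite* if each variable has finitely many values. A finite distribution is *strictly positive* if every combination of values has positive probability.

**Definition 1.** An *instance* is a pair $(J,\theta)$ of a set of triplets and a single triplet over some set $V$. It is *valid* for a class $\mathcal P$ of distributions if every distribution in $\mathcal P$ that satisfies $J$ also satisfies $\theta$. It is *confined* to a family of sets $\mathcal F$ if all separating sets in $J\cup\{\theta\}$ belong to $\mathcal F$.

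In the lattice representation of [17], an instance confined to $\mathcal F$ is stored entirely at the elements $\mathcal L(C)$ with $C\in\mathcal F$. We fix four variables $z_0,z_1,z_2,z_3$ and let

$$\mathcal F_4=\{\varnothing,\{z_0\},\{z_1\},\{z_2\},\{z_3\}\}.$$

Our Turing machines are deterministic and have a single tape, infinite to the right and initially empty. A machine moves at every step, never leaves the tape, and halts exactly when it reaches its accepting state $q_+$ or its rejecting state $q_-$. We use the classical fact that no decidable set of machines includes all accepting machines and excludes all rejecting ones [13].

**Theorem 1.** *From a Turing machine, one can compute an instance $(J,\theta)$ confined to $\mathcal F_4$, with $\theta$ having the empty separating set, such that:*

(i) *if the machine accepts, then every distribution, finite or not, that satisfies $J$ also satisfies $\theta$;*

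(ii) *if the machine rejects, then some strictly positive finite distribution satisfies $J$ but not $\theta$, and in this distribution all variables other than $z_0,\dots,z_3$ are binary.*

*Hence, for every class $\mathcal P$ that includes all strictly positive finite distributions, validity for $\mathcal P$ of instances confined to $\mathcal F_4$ is undecidable.*

A small example shows the mechanism behind the proof.

**Example 1.** We consider the two triplets

$$\langle y_1y_2z_0,\;y_3y_4z_3\mid z_1\rangle,\qquad \langle y_1y_3z_0,\;y_2y_4z_3\mid z_2\rangle,$$

in which the $y_i$ are bounded real variables. By (1), the first triplet factorises the operator $f\mapsto\mathbb E[y_1y_2y_3y_4\,f(z_3)\mid z_0]$ into two operators that meet at $z_1$. The second triplet factorises the same operator into two operators that meet at $z_2$. Together, they impose an equation of the form $K_aK_b=K_cK_d$.

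## 3. Rewriting words over four points

This section is combinatorial. We express a computation through equations of the form in Example 1, and then assign a suitable set to each of the factors involved.

### 3.1. From machines to head systems

We begin with rewriting systems in which every relation involves one head symbol and one tape symbol.

**Definition 2.** A *head system* consists of disjoint finite sets of *head symbols* and *tape symbols*, two distinguished head symbols $\iota$ and $q_+$, a distinguished tape symbol $\#$, and finitely many relations. Each side of a relation consists of one head symbol and one tape symbol, in either order. The system is

- *accepting* if, for some $n\ge1$, the relations transform $\iota\#^n$ into a string that contains $q_+$;
- *representable* if there are real square matrices $\rho(\sigma)$ of a common size, one for each symbol $\sigma$, that satisfy the relations as well as
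$$\rho(\#)^T=\rho(\#),\qquad \rho(q_+)=0,\qquad \rho(\iota)\rho(\#)\ne0.$$

The next lemma adapts Post's encoding of machines [12]. Obtaining a finite model from a halting computation is familiar from the word problem for finite semigroups [5].

**Lemma 2.** *From a Turing machine, one can compute a head system that is accepting if the machine accepts, and representable if the machine rejects.*

**Proof.** Let the machine have initial state $q_0$ and tape alphabet $\Delta$, with blank $\square$. The tape symbols are those of $\Delta$, an end marker $\dashv$, and $\#$. The head symbols are $\iota$ and the symbols $q,q^{\leftarrow},q^{\rightarrow}$ for each state $q$. We write the relations as directed rules, with $q$ a non-halting state, $p$ any state, and $\gamma,\gamma'\in\Delta$:

- $q\gamma\to\gamma'p$, if in state $q$ the machine replaces $\gamma$ by $\gamma'$, moves right and enters $p$;
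- $q\gamma\to p^{\leftarrow}\gamma'$, for the corresponding move to the left;
- $\gamma p^{\leftarrow}\to p\gamma$;
- $\iota\#\to q_0{\dashv}$, $\quad q{\dashv}\to\square q^{\rightarrow}$, $\quad q^{\rightarrow}\#\to q^{\leftarrow}{\dashv}$.

Starting from the infinite string $\iota\#^\infty$, the rules simulate the machine, shifting the end marker whenever a new cell is needed. If the machine accepts, then $q_+$ appears after finitely many steps, and the system is accepting.

Now suppose that the machine rejects. We call a string a *configuration* if it has one of two forms:

- $uhv{\dashv}\#^\infty$, with $u,v\in\Delta^*$ and $h$ of the form $p$ or $p^{\leftarrow}$;
- $uh\#^\infty$, with $u\in\Delta^*$ and $h$ equal to $\iota$ or of the form $p^{\rightarrow}$.

Applying a rule in either direction to a configuration yields a configuration. At most one rule applies in the forward direction, and it does not decrease the number of symbols other than $\#$.

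Let $w$ be the last configuration of the run from $\iota\#^\infty$. The set of configurations whose forward runs reach $w$ is closed under the rules in both directions. It is finite, and none of its members contains $q_+$. The class of strings equivalent to $\iota\#^\infty$ is therefore finite and avoids $q_+$.

Let $S$ be the set of suffixes of the strings in this class. The set $S$ is finite and is a union of equivalence classes. We take a basis vector $e_{[s]}$ for each class $[s]$ in $S$, and define

$$\rho(\sigma)e_{[s]}=\begin{cases}e_{[\sigma s]}&\text{if }\sigma s\in S,\\ 0&\text{otherwise.}\end{cases}$$

Then $\rho(\sigma)\rho(\tau)e_{[s]}$ equals $e_{[\sigma\tau s]}$ if $\sigma\tau s\in S$, and zero otherwise. Hence the relations hold. Clearly $\rho(q_+)=0$. In a configuration, $\#$ is followed only by $\#$, so $\rho(\#)$ is the coordinate projection onto $e_{[\#^\infty]}$ and is symmetric. Finally, $\rho(\iota)\rho(\#)e_{[\#^\infty]}\neq0$. □

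### 3.2. From head systems to squares

We now work with the four *points* $0,1,2,3$, and write $\oplus$ for bitwise addition modulo 2. A *letter* $x$ leads from a point $i$ to a different point $j$. These points are its *ends*, and $i\oplus j\in\{1,2,3\}$ is its *colour*. The same letter read from $j$ to $i$ is written $x^*$. A *word* is a sequence of letters, each of which starts where its predecessor ends.

Suppose that a word contains adjacent letters $a,b$ of different colours, leading from $i$ through $k$ to $j$. These three points are distinct; let $l$ be the fourth. A *flip* replaces $a,b$ by letters $c,d$ that lead from $i$ through $l$ to $j$, and thereby interchanges the two colours. We record the flip as a *square* $ab=cd$, with *ends* $i$ and $j$. The square *consumes* $a,b$ and *produces* $c,d$.

**Definition 3.** Let a word have three different colours in positions $m-1,m,m+1$. A *gate* with *centre* $m$ is a sequence of $r\geq6$ flips, alternately on the left (positions $m-1,m$) and on the right (positions $m,m+1$), starting on either side.

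The three letters in these positions before the gate are its *inputs*, and those after it are its *outputs*. Inputs and outputs are called *ports*; the other letters of the gate are *interior*. The letters consumed by the first flip form the *entry pair*, and those produced by the last flip form the *exit pair*.

Let $Q_1,\dots,Q_r$ be the squares of a gate. The entry pair lies in $Q_1$ and the third input in $Q_2$. The exit pair lies in $Q_r$ and the third output in $Q_{r-1}$. The interior letters are one letter passed from $Q_t$ to $Q_{t+1}$ for each $t<r$, and one letter passed from $Q_t$ to $Q_{t+2}$ for each $t<r-1$.

**Example 2.** A gate that starts on the left changes the colours as follows:

$$123\to213\to231\to321\to312\to132\to123.$$

Six flips thus restore the order of the colours. Seven flips have the effect of the first flip alone, and nine flips reverse the order.

A *circuit* is a sequence of gates that leads from an input word to an output word. All letters that it produces are new, except those of its output word. Gates have six flips unless stated otherwise. We use two types of circuit, each divided into three *stages*:

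- A *short circuit* acts on words of length three. It has three gates with centre 2, all starting on the left. Each gate is a stage.
- A *long circuit* acts on words of length six. Its centres are six *rounds* of $3,4,5,4,3,2$, followed by a final $3$. Each gate starts on the side where the next centre lies, and the last gate starts on the left. The stages are the first two rounds, the next two rounds, and the remainder.

A *block* is a word of three letters with colours $1,2,3$, leading from $0$ to $0$. Given a head system, we take disjoint blocks $B_1(\sigma),\dots,B_N(\sigma)$ for each symbol $\sigma$. Here $N\geq2$ exceeds the number of occurrences of any symbol in the relations. We also take a *start word* $s_1\cdots s_6$ of new letters, with colours $1,2,1,3,2,3$. It visits the points

$$(o_0,\dots,o_6)=(0,1,3,2,1,3,0).$$

We note that $o_0,\dots,o_3$ are distinct, and that $o_3,\dots,o_6$ are distinct.

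**Definition 4.** The *square system* of a head system consists of the squares of the following circuits:

- C1: for each symbol $\sigma$ and each $t<N$, a short circuit from $B_t(\sigma)$ to $B_{t+1}(\sigma)$;
- C2: a short circuit from $B_N(\#)$ to the block $B_1(\#)$ read backwards, in which the last gate has nine flips;
- C3: for each relation $\sigma\tau=\sigma'\tau'$, a long circuit from blocks for $\sigma\tau$ to blocks for $\sigma'\tau'$;
- C4: a long circuit from the start word to blocks for $\iota\#$, in which the first gate has seven flips.

No block is used more than once in C3 and C4 together.

By Example 2, every gate meets three different colours, and every circuit ends with the required colours. We will need three further properties.

**Lemma 3.** *The square system has the following properties.*

(i) *For consecutive gates of a circuit, the central output of the first is an input of the second, and the central input of the second is an output of the first.*

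(ii) *Within a stage, every letter of its input word is joined to every letter of its output word by a* route, *that is, a sequence of ports in which consecutive members are an input and an output of one gate.*

(iii) *All entry pairs and exit pairs in the system are different from one another.*

**Proof.** Property (i) holds because consecutive centres differ by at most one.

Property (ii) is immediate for short circuits. In a long circuit, each round touches all six positions. The input letters of a stage are thus consumed in its first round, and its output letters are produced after that round. By (i), we can pass from any gate to any later gate along central outputs.

For (iii), we first consider the short circuits. Each block and each word between two of their gates supplies its first two letters as an entry pair at most once, and its last two letters as an exit pair at most once. This includes the last gate of C2, whose exit pair consists of the last two letters of $B_1(\#)$.

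In a long circuit, the first entry pair and the last exit pair occupy positions 3 and 4. They lie in the start word or straddle two blocks, and occur nowhere else. By (i), every other pair of the circuit contains a letter that belongs to this circuit only.

Within a circuit, the entry pairs are disjoint, and so are the exit pairs. An exit pair contains the central output of its gate, so the only entry pair that it could equal is that of the next gate. A gate of six flips, however, ends on the side away from the next centre, so its exit pair contains a letter that the next gate does not touch. The gate of seven flips ends in positions 3 and 4, while its successor starts in positions 4 and 5. □

We now extend a representation of the head system to the square system. The matrix of a letter read backwards is taken to be $M_{x^*}=M_x^T$.

**Lemma 4.** *Let $\rho$ be a representation of the head system. There are matrices $M_x$ for all letters $x$ such that $M_aM_b=M_cM_d$ for every square $ab=cd$, every block of a symbol $\sigma$ carries $(\rho(\sigma),I,I)$, and the start word carries $(\rho(\iota)\rho(\#),I,I,I,I,I)$.*

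**Proof.** With the stated matrices, the input and output words of any circuit have the same product $M$. For C2, this follows from the symmetry of $\rho(\#)$.

We fix a circuit and a gate in its second stage, and consider the word $w$ reached after the third flip of this gate. Working forwards from the input word to $w$, we let each flip put the product of its two matrices at the centre of its gate, and $I$ in its other position. Any two consecutive flips of a gate collect all three of its matrices at its centre. By Lemma 3(i), this collected product is taken up by the next gate. Since the first stage touches every position, $w$ receives $M$ at the current centre and $I$ elsewhere.

The same procedure, applied backwards from the output word, gives the same matrices on $w$. The two assignments together satisfy all squares of the circuit. Circuits share only letters of blocks, so the assignments for different circuits are compatible. □

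### 3.3. Assigning sets to letters

To imitate Example 1, we need a set for each letter, such that the two sides of any square partition the same set. The elements of these sets will be the threads of the system.

**Definition 5.** A *thread* is a set of letters that contains exactly one letter of the start word and, for each square $ab=cd$, contains either none of its letters or exactly one of $a,b$ and exactly one of $c,d$. We write $Y$ for the set of all threads, and $Y(x)=Y(x^*)$ for the set of threads that contain $x$.

The sets $Y(s_1),\dots,Y(s_6)$ are disjoint and cover $Y$. For a square $Q$ of the form $ab=cd$, we have two disjoint unions

$$Y(Q):=Y(a)\cup Y(b)=Y(c)\cup Y(d). \tag{2}$$

The next proposition shows that there are enough threads to exclude unintended inclusions among these sets.

**Proposition 5.** *For every letter $x$, the set $Y(x)$ is non-empty, and the following properties hold.*

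(i) *If $Y(x)\subseteq Y(Q)$ for a square $Q$, then $x$ is a letter of $Q$.*

(ii) *If $Y(x)\subseteq Y(s_1)\cup Y(s_2)\cup Y(s_3)$, then $x\in\{s_1,s_2,s_3\}$. The same holds with $s_4,s_5,s_6$ in place of $s_1,s_2,s_3$.*

*Moreover, $Y(Q')\subseteq Y(Q)$ for squares $Q',Q$ only if $Q'=Q$.*

**Proof.** Let $Q$ be a square that does not contain $x$. We construct a thread that contains $x$ and no letter of $Q$, which proves both (i) and non-emptiness. Let $P$ be the set of ports among the letters of $Q$. Then $|P|\leq2$, with equality only if $P$ is an entry pair or an exit pair.

*Choosing a port.* We first choose a port $x_0\notin P$. If $x$ is a port, we take $x_0=x$. Otherwise, $x$ is interior to a gate $G$, and we take $x_0$

- from the entry pair of $G$, if $x$ is produced by the first square of $G$;
- from the exit pair of $G$, if $x$ is consumed by the last square of $G$;
- from the inputs of $G$, in all other cases.

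In the first two cases, the square concerned differs from $Q$, so Lemma 3(iii) allows a choice outside $P$. In the third case, there are three inputs to choose from.

*Choosing routes.* Every gate has three inputs and three outputs. A route can therefore always be prolonged through the next gate, forwards or backwards, without entering $P$.

We call a port *inner* to a stage if it is both produced and consumed in that stage. The port $x_0$ is inner to at most one stage, and the ports in $P$ can be inner only to the stage that contains $Q$. In each circuit we can thus fix a *free stage*, which has no inner port in $P\cup\{x_0\}$.

If $x_0$ lies in a block or in the start word, we let $x_1=x_0$. Otherwise, $x_0$ belongs to a single circuit and lies before or after its free stage. We then follow a route from $x_0$ away from that stage, avoiding $P$, until we reach a letter $x_1$ of the circuit's input or output word.

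If $x_1$ lies in a block of a tape symbol, we select all blocks of tape symbols. Otherwise, we select all blocks of head symbols. We mark one letter outside $P$ in each selected block and in the start word, in such a way that $x_1$ is marked. Each side of a relation has one symbol of either kind. Every circuit therefore has either exactly one marked letter in each of its input and output words, or no marked letter at all.

In each circuit with marked letters, we follow routes from these two letters towards the free stage, avoiding $P$. Where a route between $x_1$ and $x_0$ has already been chosen, we begin with that route. We join the two routes across the free stage by Lemma 3(ii). The resulting set of ports contains $x_0$ and avoids $P$. Of each gate, it contains either no port, or exactly one input and one output.

*Completing the thread.* Consider a gate with squares $Q_1,\dots,Q_r$ for which an input and an output have been chosen. The input lies in $Q_t$ with $t\in\{1,2\}$, and the output lies in $Q_{t'}$ with $t'\in\{r-1,r\}$. Neither square is $Q$, because the chosen ports avoid $P$. Along interior letters we can advance by one or two squares at a time. We can thus pass from $Q_t$ to $Q_{t'}$ while skipping $Q$.

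If $x$ is interior to this gate, then the choice of $x_0$ ensures that the two squares containing $x$ lie between $Q_t$ and $Q_{t'}$, inclusive. As both differ from $Q$, the passage can be made to include $x$. Adding the interior letters of all these passages to the chosen ports yields the required thread.

*Property (ii).* The sets $Y(s_t)$ are non-empty and disjoint, so we may assume that $x$ is not in the start word. We take a thread that contains $x$. Every intermediate word of circuit C4 contains exactly one of its letters, and these letters form a path from the start word to an output letter. Let $x'=x$ if $x$ lies on this path, and let $x'$ be that output letter otherwise.

The first square of C4 consumes $s_3$ and $s_4$. By Lemma 3(i), every later square consumes a letter produced by an earlier one. There are hence paths to $x'$ from both $s_3$ and $s_4$. Replacing the part of the thread's path before $x'$ by either of these gives a thread again. Thus $Y(x)$ meets both $Y(s_3)$ and $Y(s_4)$, which proves (ii).

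*Inclusions between squares.* If $Y(Q')\subseteq Y(Q)$, then the two squares have the same letters by (i). Every square has at least two interior letters, while different squares share at most one. Hence $Q'=Q$. □

## 4. From squares to independence statements

We now construct the instance of Theorem 1 and prove its two properties.

### 4.1. The starting set

We take one variable for each thread and two further variables $\alpha,\beta$, and write $T=Y\cup\{\alpha,\beta\}$. The full set of variables is $V=T\cup\{z_0,z_1,z_2,z_3\}$. With the start word we associate the sets

$$L_t=\{\alpha\}\cup\bigcup_{u\leq t}Y(s_u)\quad(0\le t\le3),\qquad R_t=\{\beta\}\cup\bigcup_{u>t}Y(s_u)\quad(3\le t\le6).$$

Let $x_+$ be the first letter of the block $B_1(q_+)$, which has ends $0$ and $1$. We fix a variable $y_+\in Y(x_+)$.

**Definition 6.** The starting set $J$ consists of the following triplets:

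- J1: for each square $ab=cd$, with $ab$ leading from $i$ through $k$ to $j$ and $cd$ leading from $i$ through $l$ to $j$,
$$\langle Y(a)z_i,\;Y(b)z_j\mid z_k\rangle\quad\text{and}\quad\langle Y(c)z_i,\;Y(d)z_j\mid z_l\rangle;$$
- J2: $\langle L_{t-1},\,Y(s_t)z_{o_t}\mid z_{o_{t-1}}\rangle$ for $t=1,2,3$, and $\langle R_t,\,Y(s_t)z_{o_{t-1}}\mid z_{o_t}\rangle$ for $t=4,5,6$;
- J3: $\langle L_3,R_3\mid z_{o_3}\rangle$;
- J4: $\langle y_+,\,(Y(x_+)\setminus\{y_+\})z_0z_1\mid\varnothing\rangle$.

The designated triplet is $\theta=\langle y_+,\,T\setminus\{y_+\}\mid\varnothing\rangle$.

The arguments of each triplet are pairwise disjoint. The instance is confined to $\mathcal F_4$ and can be computed from the head system.

### 4.2. Accepting systems

We first show that any distribution satisfying $J$ represents the relations of the head system by operators.

**Proposition 6.** *If the head system is accepting, then every distribution that satisfies $J$ also satisfies $\theta$.*

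**Proof.** For each $y\in T$, let $\varphi_y$ be a bounded measurable real function of $y$, with $\mathbb E[\varphi_{y_+}]=0$. We write $\varphi_S=\prod_{y\in S}\varphi_y$. It suffices to show that $\mathbb E[\varphi_T]=0$ for all such choices, since indicator functions, centred in the case of $y_+$, then give $\theta$.

Let $H_i$ be the Hilbert space of square-integrable real functions of $z_i$. For a letter $x$ from $i$ to $j$, we define the bounded operator

$$K_x:H_j\to H_i,\qquad K_xf=\mathbb E[\varphi_{Y(x)}\,f\mid z_i].$$

Its adjoint is $K_{x^*}$. For a square $Q$ as in J1, equations (1) and (2) give

$$\mathbb E[\varphi_{Y(Q)}f\mid z_i]=\mathbb E\big[\varphi_{Y(a)}\,\mathbb E[\varphi_{Y(b)}f\mid z_k]\bigm| z_i\big]=K_aK_bf$$

for all $f\in H_j$. The second triplet for the square shows that the left-hand side also equals $K_cK_df$. The product of the operators along a word is thus unchanged by every flip, and hence by every circuit.

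By C1, all blocks of a symbol $\sigma$ have the same product $K_\sigma:H_0\to H_0$. By C2, the operator $K_\#$ is self-adjoint. By C3, the operators $K_\sigma$ satisfy the relations of the head system, and by C4,

$$K_{s_1}\cdots K_{s_6}=K_\iota K_\#. \tag{3}$$

From J4 and $\mathbb E[\varphi_{y_+}]=0$ we find $K_{x_+}=0$, and hence $K_{q_+}=0$.

As the system is accepting, it follows that $K_\iota K_\#^n=0$ for some $n\ge1$. Taking adjoints gives $K_\#^nK_\iota^*=0$. A self-adjoint operator has the same kernel as each of its positive powers, so $K_\#K_\iota^*=0$. We conclude that $K_\iota K_\#=0$.

Finally, let $f_t=\mathbb E[\varphi_{L_t}\mid z_{o_t}]$ and $g_t=\mathbb E[\varphi_{R_t}\mid z_{o_t}]$. By J2 and (1), we have $f_t=K_{s_t}^*f_{t-1}$ for $t=1,2,3$, and $g_{t-1}=K_{s_t}g_t$ for $t=4,5,6$. With J3 and (3), we obtain

$$\mathbb E[\varphi_T]=\mathbb E[f_3g_3]=\mathbb E[f_0\cdot K_{s_1}\cdots K_{s_6}g_6]=0.\qquad\square$$

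### 4.3. Representable systems

For a representable system, we construct a counterexample by perturbing the uniform distribution. The density is written as an expansion in products of binary variables, in the manner of Bahadur [1]. Proposition 5 ensures that each triplet of $J$ involves at most three terms of this expansion.

**Proposition 7.** *If the head system is representable, then there is a strictly positive finite distribution, binary in all variables of $T$, that satisfies $J$ but not $\theta$.*

**Proof.** Let $M_x$ be the matrices of Lemma 4, of size $D\times D$. We choose vectors $v_0,w_6$ with $v_0^T\rho(\iota)\rho(\#)w_6\neq0$. We further let $v_t=M_{s_t}^Tv_{t-1}$ for $t=1,2,3$, and $w_{t-1}=M_{s_t}w_t$ for $t=6,5,4$. Then $v_3^Tw_3\ne0$.

Each variable in $T$ takes values in $\{-1,1\}$, and each $z_i$ is a column vector in $\{-1,1\}^D$. All densities and averages below refer to the uniform distribution. In particular, $z_i$ has average $0$ and $z_iz_i^T$ has average $I$.

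For a letter $x$ from $i$ to $j$, we write $m_x=z_i^TM_xz_j$, and note that $m_{x^*}=m_x$. The following table defines a list of *terms*, each with a non-empty set $S\subseteq T$, a function $\mu$ of $z_0,\dots,z_3$, and a set of ends.

| Term | Set $S$ | Function $\mu$ | Ends |
|---|---|---|---|
| letter $x$ from $i$ to $j$ | $Y(x)$ | $m_x$ | $i,j$ |
| square $Q$: $ab=cd$, from $i$ to $j$ | $Y(Q)$ | $m_am_b+m_cm_d-z_i^TM_aM_bz_j$ | $i,j$ |
| $L_0$ | $L_0$ | $v_0^Tz_{o_0}$ | $o_0$ |
| $L_t$, $t=1,2,3$ | $L_t$ | $(v_{t-1}^Tz_{o_{t-1}})\,m_{s_t}$ | $o_t$ |
| $R_6$ | $R_6$ | $w_6^Tz_{o_6}$ | $o_6$ |
| $R_{t-1}$, $t=4,5,6$ | $R_{t-1}$ | $(w_t^Tz_{o_t})\,m_{s_t}$ | $o_{t-1}$ |
| $T$ | $T$ | $(v_3^Tz_{o_3})(w_3^Tz_{o_3})$ | none |

With $\chi_S=\prod_{y\in S}y$, we define

$$p=1+\sum_{\text{terms}}\varepsilon^{|S|}\,\mu\,\chi_S .$$

This function has average 1. For sufficiently small $\varepsilon>0$, it is a strictly positive density.

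The function of a term is linear in $z_i$ for each of its ends $i$. A term can therefore contribute to the marginal density of a set $U\subseteq V$ only if $S\subseteq U$ and $z_i\in U$ for all its ends $i$. We use this observation to compute the marginal density of the variables of each triplet in $J$.

*The triplets J1.* We consider $\langle Y(a)z_i,Y(b)z_j\mid z_k\rangle$ for a square $Q$. By Proposition 5, the only terms with $S\subseteq Y(Q)$ are those of $a,b,c,d$ and $Q$. The terms of $c$ and $d$ vanish, as they have the end $l$. Averaging $m_cm_d$ over $z_l$ gives $z_i^TM_cM_dz_j=z_i^TM_aM_bz_j$, so the function of $Q$ reduces to $m_am_b$. By (2), the marginal density is

$$\big(1+\varepsilon^{|Y(a)|}m_a\chi_{Y(a)}\big)\big(1+\varepsilon^{|Y(b)|}m_b\chi_{Y(b)}\big).$$

The first factor depends on $Y(a),z_i,z_k$ only, and the second on $Y(b),z_j,z_k$ only. The triplet thus holds. The other triplet for $Q$ follows by symmetry.

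*The triplets J2.* Let $t\in\{1,2,3\}$. By Proposition 5(ii), the only terms with $S\subseteq L_t$ are those of $s_u$ and $L_u$ with $u\le t$; no square qualifies, since a square has four letters. As $o_0,\dots,o_3$ are distinct, only the terms of $L_{t-1}$, $s_t$ and $L_t$ have all their ends in $\{o_{t-1},o_t\}$. The function of $L_{t-1}$ averages to $v_{t-1}^Tz_{o_{t-1}}$. The marginal density is therefore

$$\big(1+\varepsilon^{|L_{t-1}|}(v_{t-1}^Tz_{o_{t-1}})\chi_{L_{t-1}}\big)\big(1+\varepsilon^{|Y(s_t)|}m_{s_t}\chi_{Y(s_t)}\big),$$

and the triplet holds. The argument for $t=4,5,6$ is symmetric.

*The triplet J3.* Only the terms of $L_3$, $R_3$ and $T$ have no end other than $o_3$. The marginal density is

$$\big(1+\varepsilon^{|L_3|}(v_3^Tz_{o_3})\chi_{L_3}\big)\big(1+\varepsilon^{|R_3|}(w_3^Tz_{o_3})\chi_{R_3}\big),$$

which again has the required form.

*The triplet J4.* Let $Q$ be a square that contains $x_+$. Any term with $S\subseteq Y(x_+)\subseteq Y(Q)$ belongs to $Q$ or to one of its letters. These five terms have five different pairs of ends, and the pair $\{0,1\}$ is that of $x_+$. Since $M_{x_+}=\rho(q_+)=0$, the marginal distribution is uniform, and the triplet holds.

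*The triplet $\theta$.* The marginal density of $T$ is $1+\varepsilon^{|T|}(v_3^Tw_3)\chi_T$. Under this density, $y_+$ has expectation zero, while $\chi_T$ has expectation $\varepsilon^{|T|}v_3^Tw_3\neq0$. Hence $\theta$ fails. □

**Proof of Theorem 1.** We apply Definitions 4–6 to the head system of Lemma 2. Properties (i) and (ii) follow from Propositions 6 and 7. A decision procedure for validity for $\mathcal P$ would now yield a decidable set of machines that includes all accepting machines and excludes all rejecting ones. No such set exists. □

## 5. Consequences for closure computation

The semi-graphoid closure of a starting set can always be computed. Theorem 1 shows that, even on five lattice elements, no effective strengthening of the rules yields the probabilistic closure.

We use two standard observations. First, for given finite value sets, the existence of a counterexample is a sentence about real numbers, and is decidable by Tarski's theorem [10,16]. Secondly, a variable that occurs in no separating set needs at most two values in a finite counterexample. To see this, we take a combination of values at which $\theta$ fails and replace the variable by the indicator of its value in this combination. All triplets of $J$ continue to hold, and $\theta$ still fails.

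**Corollary 8.** *Let $\mathcal P$ be the class of finite distributions, or the class of strictly positive finite distributions. For instances confined to $\mathcal F_4$, the following properties hold.*

(i) *No algorithm computes from $J$ the set of all triplets with the empty separating set that $J$ implies.*

(ii) *The valid instances are not recursively enumerable. Hence no sound calculus with recursively enumerable derivations derives them all, even if derivations may use further variables and arbitrary separating sets.*

(iii) *No computable function of $|V|$ bounds the numbers of values that $z_0,\dots,z_3$ need in a counterexample.*

**Proof.** Property (i) follows from Theorem 1, since $\theta$ has the empty separating set. By the first observation, the invalid instances can be enumerated by trying all finite value sets. An enumeration of the valid instances would then make validity decidable, which proves (ii). By both observations, a computable bound as in (iii) would also make validity decidable. □

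The result is not specific to the bottom of the lattice. It holds for any element together with four elements directly above it.

**Corollary 9.** *Let $C$ be a fixed finite set of variables that does not contain $z_0,\dots,z_3$. For either class of Corollary 8, validity is undecidable for instances confined to $\{C,\,C\cup\{z_0\},\dots,C\cup\{z_3\}\}$.*

**Proof.** We take the instance of Theorem 1 over variables outside $C$, and add $C$ to every separating set. A counterexample to the new instance gives one to the old instance, by conditioning on a value of $C$ at which the conclusion fails. Conversely, a counterexample to the old instance is extended by independent uniform variables for $C$. □

For comparison, a routine convexity argument shows that one conditioning variable does not suffice for undecidability.

**Proposition 10.** *Validity for finite distributions is decidable for instances confined to $\{\varnothing,\{z\}\}$.*

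**Proof.** Suppose that an instance over $n$ variables, including $z$, has a counterexample. We may take all variables other than $z$ to be binary. Let $p$ be their joint distribution, and let $p_t$ be their distribution given $z=t$.

Each triplet holds exactly when a certain condition on $(p,p_t)$ holds for all values $t$ of positive probability. For $\langle A,B\mid z\rangle$, the condition is $p_t(A,B)=p_t(A)p_t(B)$. For $\langle Az,B\mid\varnothing\rangle$, it is $p_t(A,B)=p_t(A)p(B)$. For a triplet without $z$, it concerns $p$ only.

We retain a value $t_0$ that witnesses the failure of $\theta$, together with its probability. By Carathéodory's theorem, the other values can be reweighted so that $p$ is unchanged and at most $2^{n-1}$ of them have positive probability. This gives a counterexample in which $z$ has at most $2^{n-1}+1$ values, and the existence of such a counterexample is decidable. □

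## 6. Concluding observations

We have shown that probabilistic implication is undecidable for triplets stored at the least element of the lattice of separating sets and at four of its singletons, provided that the number of other variables and the value sets are unrestricted. The locality exploited in [17] is thus a property of semi-graphoid derivation steps, and few and low occupied elements do not guarantee that the probabilistic closure can be computed.

For finite distributions, the least number of conditioning variables that gives undecidability is two, three or four. We have not determined which. Our method needs four, because a square has two ends and two different intermediate points. Settling the cases of two and three conditioning variables is the natural next step.
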